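\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Accelerated Gradient Methods Without Case Analysis:\\
A Short Lyapunov Proof of the Fu--Tan Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
Fu and Tan gave sufficient conditions for accelerated and non-accelerated
convergence of a three-parameter class of algorithms that contains Nesterov's
method and the triple-momentum method. Their proof runs through the signs of
the Taylor coefficients of two polynomials and then reparameterizes the
algorithm. We give a short proof that needs neither step. It consists of one
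three-term inequality and the observation that its error term only has to be
small, whatever its sign. The proof yields their three theorems for strongly
convex functions at once, with all boundary cases and under weaker hypotheses.
The same inequality yields their corollary on single-variable algorithms and
their theorem for general convex functions.

\section{Introduction}

For an $L$-smooth and $\mu$-strongly convex function, Nesterov's method (NAG-SC)
reduces the iteration count of gradient descent from order $L/\mu$ to order
$\sqrt{L/\mu}$ \citep{nesterov}. So does the triple-momentum method (TMM) of
\citet{vanscoy}. It is natural to ask how far the coefficients of these methods
can be moved before the improvement is lost. Lyapunov functions are the usual
tool for such questions \citep{bansal,aspremont,shi}.

\citet{futan} placed NAG-SC and TMM in a class with three parameters
$(\eta,\nu,\tau)$. Their main result, stated as Theorems~1--3, lists parameter
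regions in which the objective gap decays like $(1-C_1\sqrt{\mu s})^k$, either
for stepsizes $s\lesssim 1/L$ or for $s\lesssim\mu/L^2$.\footnote{All numbering
and comparisons refer to the arXiv version of April 2023.} The first range gives
acceleration. Most of their proof is spent on deciding, region by region,
whether a Lyapunov function contracts by a prescribed factor.

Two recent papers treat closely related algorithms. \citet{zhou} derive a common
Lyapunov inequality for the subclass $\eta s=1/L$ and check it separately for
four named methods. \citet{pasechnyuk} use a spectral characterization of
worst-case trajectories to find the exact leading constant in the asymptotic
rate of two-step momentum methods. They show that the threshold for acceleration
is a gradient correction of half the gradient step, and they also resolve the
layer around this threshold. Their rates are sharper than ours, and we claim no
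priority for the threshold. Our aim is an elementary proof of the
non-asymptotic bounds of Fu and Tan. The contributions are the following.
\begin{itemize}
\item We prove one statement, Theorem~\ref{thm:sc}, which contains Theorems~1--3
of \citet{futan}. The whole proof is Section~\ref{sec:lyap-sc}. It never compares
$\nu$ with $\tau$ and uses only the leading terms of the parameters.
\item We obtain their Corollary~1 by a linear change of variables, without its
over-damping hypothesis, and their Theorem~4 from the same one-step inequality.
\end{itemize}

\textbf{Notation.}
Let $\mathcal F^1_L$ be the class of convex functions on $\mathbb R^n$ with
$L$-Lipschitz gradient, and let $\mathcal S^1_{\mu,L}$ consist of its
$\mu$-strongly convex members, so that $\mu\le L$. We write $x^*$ for a minimizer,
$f^*=f(x^*)$, $g_k=\nabla f(x_k)$ and $q=\mu s$. Constants implicit in $O(\cdot)$
and $\asymp$ never depend on $f,n,\mu,L,s,x_0$ or $k$. The only result that we use
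without proof is the textbook inequality \citep[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}
\le\frac L2\|y-x\|^2,
\end{equation}
valid for $f\in\mathcal F^1_L$ and all $x,y$. At $x=x^*$ it reads
\begin{equation}\label{eq:grad}
\|\nabla f(y)\|^2\le 2L\,(f(y)-f^*)\le L^2\|y-x^*\|^2 .
\end{equation}

\section{Acceleration for strongly convex functions}\label{sec:sc}

\subsection{Review of the Fu--Tan conditions}

The algorithms in question start from $z_0=x_0$ and iterate
\begin{equation}\label{eq:alg}
\begin{split}
y_{k+1}&=x_k-\eta s g_k,\\
z_{k+1}&=(1-\nu\sqrt q)\,z_k+\nu\sqrt q\,(x_k-g_k/\mu),\\
x_{k+1}&=\frac{\tau\sqrt q}{1+\sqrt q}\,z_{k+1}
+\Big(1-\frac{\tau\sqrt q}{1+\sqrt q}\Big)y_{k+1}.
\end{split}
\end{equation}
NAG-SC has $(\eta,\nu,\tau)=(1,1,1)$ and TMM has $(\eta,\nu,\tau)=(1,1,2)$. The
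bound to be proved is
\begin{equation}\label{eq:rate}
f(x_k)-f^*=O\big(L\|x_0-x^*\|^2(1-C_1\sqrt{\mu s})^k\big),\qquad k\ge1 .
\end{equation}
For constant parameters $(\eta_0,\nu_0,\tau_0)$ with $\eta_0\ge0$ and
$\nu_0,\tau_0>0$, Theorem~1 of \citet{futan} asserts \eqref{eq:rate} in the six
regions below, for some $C_0,C_1>0$ determined by the parameters.
\begin{center}
\begin{tabular}{llll}
\hline
Region & $(\nu_0,\tau_0)$ & $\eta_0$ & Stepsize\\
\hline
(ia) & $\nu_0\ne\tau_0$ & $\eta_0<\nu_0\tau_0/2$ & $s\le C_0\mu/L^2$\\
(ib) & $\nu_0=\tau_0>2$ & $\eta_0=\tau_0^2/2$ & $s\le C_0\mu/L^2$\\
(iia) & $\nu_0\ne\tau_0$ & $\eta_0\ge\nu_0\tau_0/2$ & $s\le C_0/L$\\
(iib) & $\nu_0=\tau_0\ge2$ & $\eta_0>\tau_0^2/2$ & $s\le C_0/L$\\
(iic) & $1<\nu_0=\tau_0<2$ & $\eta_0>\tau_0$ & $s\le C_0/L$\\
(iid) & $\nu_0=\tau_0\le1$ & $\eta_0\ge\tau_0$ & $s\le C_0/L$\\
\hline
\end{tabular}
\end{center}
Their Theorems~2 and~3 let the parameters be non-negative analytic functions of
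$\sqrt q$ with constant terms $(\eta_0,\nu_0,\tau_0)$. Theorem~2 extends regions
(ia) and (iia) to such parameters. Theorem~3 assumes $\nu_0=\tau_0>0$ and
$\eta_0\ge\tau_0^2/2$. It gives four further regions, defined through the
coefficients of $\sqrt q$, one with $s\le C_0\mu/L^2$ and three with $s\le C_0/L$.

\subsection{Main results}

Constant parameters and analytic parameters both satisfy the next assumption.

\begin{ass}\label{ass}
The parameters are functions of $q$ such that $\eta=\eta_0+O(\sqrt q)$,
$\nu=\nu_0+O(\sqrt q)$ and $\tau=\tau_0+O(\sqrt q)$ as $q\to0$, where
$\eta_0\ge0$ and $\nu_0,\tau_0>0$.
\end{ass}

\begin{thm}\label{thm:sc}
Under Assumption~\ref{ass}, fix any $0<C_1<\min(\nu_0,\tau_0)$. There is
$C_0>0$, determined by $C_1$ and the functions $\eta,\nu,\tau$, such that for
every $f\in\mathcal S^1_{\mu,L}$, algorithm \eqref{eq:alg} obeys \eqref{eq:rate}
\begin{itemize}
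\item[(i)] for all $0<s\le C_0\mu/L^2$;
\item[(ii)] for all $0<s\le C_0/L$, if $\eta_0\ge\nu_0\tau_0/2$.
\end{itemize}
\end{thm}

Theorem~\ref{thm:sc} contains Theorems~1--3 of \citet{futan}. Part (i) covers all
their regions with $s\le C_0\mu/L^2$. Each of their regions with $s\le C_0/L$
satisfies $\eta_0\ge\nu_0\tau_0/2$. This is part of the hypotheses except in (iic)
and (iid) above, where $\eta_0\ge\tau_0>\tau_0^2/2$ because $\tau_0<2$. Part (ii)
also shows that region (ib) and the non-accelerated region of their Theorem~3
are in fact accelerated.

Fu and Tan also consider the single-variable recursion
\begin{equation}\label{eq:single}
x_{k+1}=x_k-as\,g_k+\sigma(x_k-x_{k-1})-ds\,(g_k-g_{k-1}),\qquad k\ge1,
\end{equation}
with $x_1=x_0-\ell s g_0$. Its coefficients are functions of $q$ such that, as
$q\to0$,
\[
a=c_0+O(\sqrt q),\quad \sigma=1-c_1\sqrt q+O(q),\quad
d=c_2\sqrt{c_0}-\frac{c_0}2+O(\sqrt q),\quad \ell=O(1).
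\]

\begin{cor}\label{cor}
Let $c_0,c_1,c_2>0$ and
$0<C_1<\lambda^*:=\frac12\big(c_1-\sqrt{\max(c_1^2-4c_0,0)}\big)$. There is
$C_0>0$, determined by $C_1$ and the functions $a,\sigma,d$, such that for every
$f\in\mathcal S^1_{\mu,L}$, algorithm \eqref{eq:single} obeys \eqref{eq:rate}
(i) for all $0<s\le C_0\mu/L^2$, and (ii) for all $0<s\le C_0/L$ if
$c_2^2\ge c_0$.
\end{cor}

Corollary~1 of \citet{futan} additionally requires $c_1^2>4c_0$ and
$c_2^2\ge c_0/4$. The number $\lambda^*$ is the exponent that their
Proposition~1 gives for the limiting differential equation.

\section{Acceleration for general convex functions}\label{sec:c}

For $f\in\mathcal F^1_L$, the class of \citet{futan} starts from $y_0=x_0$ and
iterates
\begin{equation}\label{eq:alg-c}
y_{k+1}=x_k-\beta_ks g_k,\qquad
x_{k+1}=x_k-\gamma_ks g_k+\frac{\alpha_k-1}{\alpha_{k+1}}(y_{k+1}-y_k).
\end{equation}
Put $r_k=\beta_k+(\gamma_k-\beta_k)\alpha_{k+1}/\alpha_k$, which is
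$\widetilde\alpha_k/\alpha_k$ in their notation. The following is their
Theorem~4.

\begin{thm}\label{thm:c}
Suppose that
\begin{itemize}
\item[(i)] $\beta_k\to\beta$ and $\gamma_k\to\gamma$, where $\beta>\gamma/2>0$;
\item[(ii)] $\alpha_k>0$, $\liminf_k\alpha_k/k>0$, $\alpha_{k+1}/\alpha_k\to1$ and
$\alpha_{k+1}(\alpha_{k+1}-1)\le\alpha_k^2$;
\item[(iii)] the sequence $\{r_k\}$ is monotone.
\end{itemize}
Then there are $C_0>0$ and $K\ge1$, determined by the three parameter sequences,
such that for every $f\in\mathcal F^1_L$ with a minimizer $x^*$, every
$0<s\le C_0/L$ and every $k\ge K$, algorithm \eqref{eq:alg-c} obeys
\[
f(x_k)-f^*=O\Big(\frac{\|x_0-x^*\|^2}{sk^2}\Big),\qquad
\min_{0\le i\le k}\|g_i\|^2=O\Big(\frac{\|x_0-x^*\|^2}{s^2k^3}\Big).
\]
\end{thm}

\section{Lyapunov analyses}\label{sec:lyap}

All three algorithms commute with translations, so from now on $x^*=0$ and
$f^*=0$. For real $b$, define the potential energy
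\[
\varphi_b(x)=f(x)-\frac b2\|\nabla f(x)\|^2 .
\]
By \eqref{eq:grad},
\begin{equation}\label{eq:phi}
\varphi_b(x)\ge\frac12f(x)\ge\frac1{4L}\|\nabla f(x)\|^2
\qquad\text{whenever } bL\le\tfrac12 .
\end{equation}

\textbf{Comparison with existing analyses.}
Our Lyapunov function combines $\varphi_b(x_k)$ with the auxiliary energy
$\|z_{k+1}\|^2$. This form is not new. It is used by \citet{park} with $b=1/L$,
and with other weights by \citet{futan} and \citet{zhou}. Lemma~\ref{lem:step} is
a variant of Lemma~2 of \citet{futan} and of Lemmas~3.1--3.2 of \citet{zhou}.

The main saving comes after that lemma. Fu and Tan require the Lyapunov function
to contract by the factor $1-\nu\sqrt q$, which is the natural factor of the
auxiliary energy. The natural factor of the potential energy is about
$1-\tau\sqrt q$. When $\nu_0=\tau_0$, their requirement leaves no margin at
leading order, so higher Taylor coefficients decide the outcome. This leads to
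their Lemmas~3 and~S1 and to the scenarios in their Supplement~I.3. When
$\nu_0>\tau_0$, their criterion fails, and Lemma~S2 is used to exchange $\nu_0$
and $\tau_0$. We accept the slower of the two factors and reserve a fraction
$\eps$ of the decay of the potential energy to absorb the error. A single scalar
inequality then remains. Relaxed contraction factors also appear in the
treatment of TMM by \citet{zhou} and of Nesterov's method by
\citet[Lemma~3.10]{liwang}. Our point is that such a relaxation, together with
\eqref{eq:phi}, handles the whole class \eqref{eq:alg} at once.

\subsection{Strongly convex setting}\label{sec:lyap-sc}

\textbf{Step 1. Bounding one iteration.}
The first lemma allows $\mu=0$, with $\mathcal S^1_{0,L}=\mathcal F^1_L$.

\begin{lem}\label{lem:step}
Let $f\in\mathcal S^1_{\mu,L}$, $h>0$, $m\ge0$, $b\le1/L$ and
$0\le\theta\le\min(1,h\mu)$. Suppose that
\[
y_k=x_{k-1}-bg_{k-1},\quad (1-\theta)(z_k-x_k)=m(x_k-y_k),\quad
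z_{k+1}=(1-\theta)z_k+\theta x_k-hg_k .
\]
Then, with $D=h-(2m+1)b$,
\begin{equation}\label{eq:step}
(m+1)\varphi_b(x_k)+\frac{\|z_{k+1}\|^2}{2h}
\le m\varphi_b(x_{k-1})+(1-\theta)\frac{\|z_k\|^2}{2h}+\frac D2\|g_k\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $w=(1-\theta)z_k+\theta x_k=x_k+m(x_k-y_k)$. Since $z_{k+1}=w-hg_k$,
\[
\frac{\|z_{k+1}\|^2}{2h}
=\frac{\|w\|^2}{2h}-\ip{g_k}{x_k}-m\ip{g_k}{x_k-y_k}+\frac h2\|g_k\|^2 .
\]
We bound the first three terms using, in turn, convexity of $\|\cdot\|^2$ with
$\theta\le h\mu$, strong convexity of $f$, and \eqref{eq:smooth} with $b\le1/L$:
\begin{align*}
\frac{\|w\|^2}{2h}&\le(1-\theta)\frac{\|z_k\|^2}{2h}+\frac\mu2\|x_k\|^2,\\
\ip{g_k}{x_k}&\ge f(x_k)+\frac\mu2\|x_k\|^2
=\varphi_b(x_k)+\frac b2\|g_k\|^2+\frac\mu2\|x_k\|^2,\\
\ip{g_k}{x_k-y_k}&\ge f(x_k)-f(x_{k-1})+\frac b2\|g_k-g_{k-1}\|^2
+b\ip{g_k}{g_{k-1}}\\
&=\varphi_b(x_k)-\varphi_b(x_{k-1})+b\|g_k\|^2 .
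\end{align*}
Substitution gives \eqref{eq:step}.
\end{proof}

\textbf{Step 2. Absorbing the error term.}
Consider sequences that satisfy, for $k\ge1$,
\begin{equation}\label{eq:scheme}
y_k=x_{k-1}-bg_{k-1},\qquad x_k=tz_k+(1-t)y_k,\qquad
z_{k+1}=(1-\theta)z_k+\theta x_k-hg_k,
\end{equation}
where $\theta,t\in(0,1)$ and $\theta\le h\mu$. These are the relations of
Lemma~\ref{lem:step} with $m=(1-\theta)(1-t)/t$.

\begin{lem}\label{lem:contract}
Let $f\in\mathcal S^1_{\mu,L}$ and $0<\eps<1$. If $bL\le1/2$ and $2LD\le\eps$,
then \eqref{eq:scheme} implies
\begin{equation}\label{eq:contract}
f(x_k)\le\rho^k\Big(2\varphi_b(x_0)+\frac{\|z_1\|^2}{hm}\Big),\qquad
\rho=1-\min\{\theta,(1-\eps)t\}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:phi}, the last term of \eqref{eq:step} is at most
$\eps\varphi_b(x_k)$. Hence the Lyapunov function
\[
V_k=(m+1-\eps)\varphi_b(x_k)+\frac{\|z_{k+1}\|^2}{2h}
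\]
satisfies $V_k\le m\varphi_b(x_{k-1})+(1-\theta)\|z_k\|^2/(2h)$. Since
$m+1\le1/t$, we have $m/(m+1-\eps)\le1-(1-\eps)t$. Both terms of $V_{k-1}$ are
non-negative, so $V_k\le\rho V_{k-1}$. Finally, \eqref{eq:phi} gives
$f(x_k)\le2\varphi_b(x_k)\le2\rho^kV_0/(m+1-\eps)$, which implies
\eqref{eq:contract}.
\end{proof}

\textbf{Step 3. Reading off the stepsize.}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Algorithm \eqref{eq:alg} satisfies \eqref{eq:scheme} with
\[
b=\eta s,\qquad\theta=\nu\sqrt q,\qquad
h=\frac\theta\mu=\frac{\nu s}{\sqrt q},\qquad t=\frac{\tau\sqrt q}{1+\sqrt q}.
\]
Fix $\eps\in(0,1)$ with $C_1<(1-\eps)\tau_0$. In both parts of the theorem,
$q\le Ls\le C_0$. For small $C_0$ we therefore have $\theta,t\in(0,1)$,
$|b|L\le1/2$ and $\rho\le1-C_1\sqrt q$. Moreover, $m\sqrt q=1/\tau_0+O(\sqrt q)$,
so
\begin{equation}\label{eq:D}
LD=\frac{Ls}{\sqrt q}\Big(\nu-(2m+1)\sqrt q\,\eta\Big)
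=\frac{\nu_0\tau_0-2\eta_0}{\tau_0}\sqrt{\frac{L^2s}{\mu}}+O(Ls).
\end{equation}
The first term on the right is at most $\nu_0\sqrt{C_0}$ in part (i) and at most
$0$ in part (ii). The second is $O(C_0)$. Thus $2LD\le\eps$ for small $C_0$, and
Lemma~\ref{lem:contract} applies.

It remains to bound the bracket in \eqref{eq:contract}. We have $hm\asymp1/\mu$,
$z_1=x_0-hg_0$ and $\mu h^2=\nu^2s$. By \eqref{eq:grad} and $Ls\le C_0$, the
bracket is
\begin{equation}\label{eq:init}
O\big(f(x_0)+\mu\|x_0\|^2+s\|g_0\|^2\big)=O(L\|x_0\|^2).
\end{equation}
This proves \eqref{eq:rate}.
\end{proof}

Formula \eqref{eq:D} displays the threshold $\eta_0=\nu_0\tau_0/2$ and both
stepsize ranges. On the threshold, $D=O(s)$ and its sign does not matter. For
example, TMM has $D=(1-\sqrt q)s>0$, and Lemma~\ref{lem:contract} applies with
$\eps=1/2$ for all $s\le1/(4L)$.

\subsection{General convex setting}\label{sec:lyap-c}

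We now prove Theorem~\ref{thm:c}. The plan here is that of \citet{futan}. It is
shortened by reusing Lemma~\ref{lem:step} and by treating both directions of
monotonicity with one Lyapunov function.

\textbf{Step 1. Bounding one iteration.}
Let $z_k=x_k+(\alpha_k-1)(x_k-y_k)$. From \eqref{eq:alg-c},
\begin{align*}
z_{k+1}&=y_{k+1}+\alpha_{k+1}(x_{k+1}-y_{k+1})\\
&=\alpha_ky_{k+1}-(\alpha_k-1)y_k-\alpha_{k+1}(\gamma_k-\beta_k)sg_k
=z_k-r_k\alpha_ksg_k .
\end{align*}
Take $C_0=1/(2\sup_k\beta_k)$, so that
$\Phi_k:=\varphi_{\beta_ks}(x_k)\ge f(x_k)/2$ by \eqref{eq:phi}. Put
$\delta=\beta-\gamma/2>0$. Conditions (i) and (ii) give $r_k\to\gamma$ and
\[
\delta_k:=\beta_k+(1-1/\alpha_k)\beta_{k-1}-r_k\to2\delta .
\]
Choose $J\ge1$ such that $\alpha_k\ge1$, $r_k>0$ and $\delta_k\ge\delta$ for
$k\ge J$. For $k>J$, apply Lemma~\ref{lem:step} with $\theta=\mu=0$,
$b=\beta_{k-1}s$, $m=\alpha_k-1$ and $h=r_k\alpha_ks$. Since
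$\varphi_b(x_k)=\Phi_k+(\beta_k-\beta_{k-1})s\|g_k\|^2/2$, multiplying
\eqref{eq:step} by $\alpha_ks$ gives
\begin{equation}\label{eq:step-c}
\underbrace{\alpha_k^2s\Phi_k+\frac{\|z_{k+1}\|^2}{2r_k}}_{=:V_k}
+\frac{\delta_k}2\alpha_k^2s^2\|g_k\|^2
\le\alpha_k(\alpha_k-1)s\Phi_{k-1}+\frac{\|z_k\|^2}{2r_k}.
\end{equation}

\textbf{Step 2. Summing.}
By (ii), the right side of \eqref{eq:step-c} is at most
$\max(1,r_{k-1}/r_k)V_{k-1}$. By (iii), the product of these factors over $k>J$
is $P=\max(1,r_J/\gamma)$. Each factor is at least $1$, so induction gives
\begin{equation}\label{eq:sum}
V_k+\frac\delta2s^2\sum_{i=J+1}^k\alpha_i^2\|g_i\|^2\le PV_J,\qquad k\ge J.
\end{equation}
By \eqref{eq:grad}, $s\|g_i\|\le C_0\|x_i\|$ and $sf(x_i)\le C_0\|x_i\|^2/2$.
Each of the first $J+1$ iterations of \eqref{eq:alg-c} therefore multiplies
$\max(\|x_i\|,\|y_i\|)$ by at most a constant determined by the parameters, and
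$V_J=O(\|x_0\|^2)$. Finally, $V_k\ge\alpha_k^2sf(x_k)/2$, and (ii) gives
$\alpha_i\ge ci$ for some $c>0$ and all $i$. For $k\ge K=2J$ we have
$\sum_{i=J+1}^ki^2\ge k^3/8$, so \eqref{eq:sum} yields both bounds of
Theorem~\ref{thm:c}. \qed

\section{Conclusion}

The convergence theorems of \citet{futan} for discrete algorithms all follow from
inequality \eqref{eq:step}. In the strongly convex setting, their list of regions
reduces to the requirement that $LD$ be at most a small constant, and
\eqref{eq:D} shows when this holds. The price is an arbitrarily small loss in the
exponent, compared with the factor $1-\nu\sqrt q$ that appears inside their
proof. Their theorems leave $C_1$ unspecified and are unaffected by this loss.
For sharp exponents we refer to \citet{pasechnyuk}.

\section*{Supplement: Technical details in Section~\ref{sec:sc}}

The proofs of Theorems~\ref{thm:sc} and~\ref{thm:c} do not use this supplement.

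\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $\lambda\in(C_1,\lambda^*)$. The function $u(c_1-u)$ is strictly increasing
on $[0,c_1/2]$ and equals $\min(c_0,c_1^2/4)$ at $u=\lambda^*\le c_1/2$. Hence
$\lambda<c_1-\lambda$ and $\lambda(c_1-\lambda)<c_0$. Define
\[
\theta=\lambda\sqrt q,\qquad t=1-\frac\sigma{1-\theta},\qquad
b=\frac{ds}\sigma,\qquad h=\frac{as-\theta(1-t)b}t .
\]
Then $\sigma=(1-\theta)(1-t)=mt$, $t=(c_1-\lambda)\sqrt q+O(q)$ and
$th=(c_0+O(\sqrt q))s$.

For $k\ge1$, define $y_k$ and $z_k$ by the first two relations of
\eqref{eq:scheme}, so that $tz_k=x_k-(1-t)(x_{k-1}-bg_{k-1})$. The third relation
then holds, because by \eqref{eq:single},
\begin{align*}
t\big(z_{k+1}-(1-\theta)z_k-\theta x_k\big)
&=x_{k+1}-x_k-\sigma(x_k-x_{k-1})+\sigma b(g_k-g_{k-1})+\theta(1-t)bg_k\\
&=-th\,g_k .
\end{align*}

Fix $\eps\in(0,1)$ with $C_1<(1-\eps)(c_1-\lambda)$, and recall that
$q\le Ls\le C_0$. As $q\to0$, the ratio $h\mu/\theta$ tends to
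$c_0/(\lambda(c_1-\lambda))>1$. For small $C_0$ we thus have $\theta\le h\mu$,
$\theta,t\in(0,1)$, $|b|L\le1/2$ and $\rho\le1-C_1\sqrt q$. From
$tD=th-(2\sigma+t)b$ we get
\[
LD=\frac{2\sqrt{c_0}\,(\sqrt{c_0}-c_2)}{c_1-\lambda}\sqrt{\frac{L^2s}\mu}+O(Ls).
\]
The first term is $O(\sqrt{C_0})$ in part (i) and at most $0$ in part (ii). So
$2LD\le\eps$ for small $C_0$, and Lemma~\ref{lem:contract} applies. Lastly,
$hm\asymp1/\mu$ and $z_1=x_0-h'g_0$, where $h'=(\ell s-(1-t)b)/t$ satisfies
$\mu h'^2=O(s)$. The bracket in \eqref{eq:contract} is therefore bounded as in
\eqref{eq:init}.
\end{proof}

\end{document}
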